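# From Randomized Query Learning to Deterministic Teaching

Claude

*Autonomous unpublished manuscript*

Goldman and Mathias proved that a class learnable by a *deterministic* polynomial-time algorithm from example-based queries can be taught to a polynomial-time learner, even if an adversary adds correct examples. We extend this theorem to *randomized* algorithms and to queries over polynomially many instances, using no advice, shared randomness, or unproved assumption. We first characterize the teachable classes by two conditions: two competing teachers can be refereed in polynomial time, and an almost complete truth table can be finished in exponential time. We then show that a randomized learning algorithm yields a deterministic referee whenever its queries, other than equivalence queries, can be answered by small circuits. For membership and equivalence queries, the truth-table condition can be dropped if the learner may err with exponentially small probability. As applications, DNF formulas with $(\log n)^{2-\gamma}$ terms and a class of arithmetic circuits are teachable to deterministic polynomial-time learners.

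## 1. INTRODUCTION

In the teaching model of Goldman and Mathias [9], a teacher selects a small set of examples, an adversary adds any correctly labeled examples it likes, and a learner must identify the target from the result. Their main theorem [9, Theorem 2] turns a deterministic query algorithm into such a teacher and learner. The teacher supplies the least counterexample to each query. The adversary cannot supply a smaller one, so the learner can replay the teacher's run.

This argument fails for an algorithm that tosses coins. The teacher may select good coins, but the adversary can propose others. For those coins the needed counterexamples may be missing, and the replay may end in a wrong hypothesis that agrees with every example present. Coins fixed in advance would solve the problem, but the learner would then need advice for each input size.

For a concrete example, consider $k$-term DNF. Alman, Nadimpalli, Patel, and Servedio [1] learn this class with membership and equivalence queries in time $\mathrm{poly}(n,2^{\tilde O(\sqrt k)})$, improving a bound of $\mathrm{poly}(n,2^k)$ that had stood since 1992. Their algorithm is randomized, so the theorem of Goldman and Mathias does not apply to it.

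Our first contribution is a characterization (Theorem 2). A class is teachable to a polynomial-time learner exactly when it has a *referee* and is *completable*. A referee decides between two alleged teachers, one of whom is genuine. Completability asks for a learner that works only when nearly all examples are present, and allows it time exponential in the number $n$ of variables.

Our main result (Theorem 3) obtains a deterministic referee from a randomized query algorithm. Equivalence queries are unrestricted. The other queries may quantify over polynomially many instances, provided that a small circuit depending on the target can answer them. This proviso holds automatically for membership queries and for all queries of a deterministic algorithm. Such a class is therefore teachable as soon as it meets the necessary condition of completability. That condition holds for every class covered by [9, Theorem 2], every class of DNF formulas, and every class with $O(n)$-bit representations.

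Finally, if the learner may err with exponentially small probability over its private coins, then *every* class learnable in randomized polynomial time with membership and equivalence queries is teachable (Theorem 10).

## 2. PREVIOUS WORK

Goldman and Kearns [8] required a teacher to succeed with every consistent learner. Jackson and Tomkins [13] paired the teacher with one learner and simulated query algorithms with the help of trusted information. Goldman and Mathias [9] removed the need for such information, and de la Higuera [11] related their model to identification from polynomial time and data. Much later work concerns the number of examples and ignores running time. Kirkpatrick, Simon, and Zilles [14] identified the optimal number as the no-clash teaching dimension, whose worst case is now known to be quadratic in the VC dimension [4, 12]. We know of no earlier extension of [9, Theorem 2] to randomized algorithms that keeps the learner uniform.

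We use several earlier ideas. Replaying least counterexamples is the method of [9], and writing a short string into the instances is an observation of Avrim Blum reported in [9, Section 4]. To send long strings we use the expanders and extractors of Guruswami, Umans, and Vadhan [10]. The use of extractors as codes is due to Ta-Shma and Zuckerman [20], and encoding every prefix of a message is the device behind concurrent codes [3]. Referees adapt the symmetric alternation of Canetti [6] and Russell and Sundaram [18].

Our source of pseudorandomness is Li's algorithm for range avoidance [16], which builds on work of Chen, Hirahara, and Ren [7], together with a reduction of Korten [15]. Asking an equivalence query about a majority of sampled hypotheses is familiar from Bshouty *et al.* [5].

## 3. THE MODEL

The instance space is $X_n=\{0,1\}^n$, ordered lexicographically. A class $\mathcal C=\bigcup_n\mathcal C_n$ consists of nonempty binary strings $f$ that represent Boolean functions and can be evaluated in polynomial time. Unless we say otherwise, *polynomial* means polynomial in $n$ and $|f|$. A *sample* of $f$ is a set of pairs $(x,f(x))$, and we write $x\in S$ if $x$ occurs in the sample $S$. All algorithms are given $n$. Hypotheses are Boolean circuits; [9] permits such a larger output class.

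The class is *semi-poly T/L-teachable* if there are samples $T(f)$ of polynomial size and an algorithm $L$ with the following property. On every sample $S\supseteq T(f)$ of $f$, it outputs a circuit equivalent to $f$ in time $\mathrm{poly}(n,|f|,|S|)$. Since $L$ may never err, we may assume that it is deterministic. The teacher is computationally unbounded and can find $T(f)$ by exhaustive search.

A *predicate query* is a circuit $\varphi$ with oracle gates for the target. A *counterexample* is an input $z$ with $\varphi^f(z)=0$. A correct answer is "yes" if there is none. Otherwise it is a counterexample $z$ together with the labeled examples that the oracle gates read on $z$.

The example-based queries of [9] are the case in which $z$ is a tuple of a constant number of instances. They include the queries of Angluin [2]. A membership query at $x$ has no input and $\varphi^f=f(x)$, and an equivalence query for $h$ tests whether $h(z)=f(z)$. Predicate queries without oracle gates provide an NP oracle.

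A *randomized polynomial-time query algorithm* $A$ receives a size bound $s$. Whatever its coins and the answers, it outputs a circuit within $p(n,s)$ steps, for a polynomial $p$. A *strategy* assigns to each sequence of queries an answer to the last one. We say that $A$ *learns* $\mathcal C$ if, for every $f\in\mathcal C_n$ with $|f|\le s$ and every correct strategy, its output is equivalent to $f$ with probability at least $2/3$.

The queries of $A$ are *feasible* if there is a polynomial $p'$ such that, for every such $f$ and $s$ and every correct strategy $O$, some circuit $D$ described by $p'(n,s)$ bits has the following property. Whenever $A$, run against $O$ with any coins, asks a non-equivalence query $\varphi$ that has a counterexample, $D(\varphi)$ is a counterexample to $\varphi$. The circuit may depend on $f$ and $O$, and no method of finding it is assumed.

Membership queries are feasible, as are any queries that can be answered in polynomial time from $f$. All queries of a deterministic algorithm are feasible, because $D$ can be a table for its single run against $O$.

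We now define the two conditions of our characterization. A *claim about $f$* is a pair $m=(Z,w)$, where $Z$ is a sample of $f$ and $w$ is an arbitrary string.

- A *referee* for $\mathcal C$ is a deterministic algorithm $R$ that runs in time polynomial in its input length. Every $f\in\mathcal C_n$ must have a claim $m_f$ of polynomial length such that, for all claims $m$ about $f$ and all $x\in X_n$,
$$R(m_f,m,x)=R(m,m_f,x)=f(x).$$
- The class is *completable* if there are an integer polynomial $q\ge2$, samples $T_0(f)$ of polynomial size, and a deterministic algorithm $K$ with the following property. On every sample $S\supseteq T_0(f)$ of $f$ that omits at most $2^n/q(n)$ instances, $K$ outputs the truth table of $f$ in time $\mathrm{poly}(2^n,|f|)$.

## 4. GENERAL RESULTS

We begin with the characterization. It relies on the fact that a teacher can place any string on a short list, unless the adversary reveals almost the entire truth table.

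**LEMMA 1.** *Fix an integer polynomial $q\ge2$. There are sets $E(w)\subseteq X_n$ of size $\mathrm{poly}(n,|w|)$, one for each nonempty string $w$, and a deterministic algorithm with the following property. Given $U\subseteq X_n$ that omits more than $2^n/q(n)$ instances, it outputs in time $\mathrm{poly}(n,|U|)$ a list containing every $w$ with $E(w)\subseteq U$.*

The proof appears at the end of this section.

**THEOREM 2.** *A class is semi-poly T/L-teachable if and only if it has a referee and is completable.*

*Proof.* Suppose that $T$ and $L$ teach the class. Taking $T_0=T$ and tabulating the output of $L$ shows that it is completable. For the referee, let $m_f=(T(f),1^{|f|})$. Given two claims and $x$, run $L$ on the union of their samples and evaluate its output at $x$. Clock this run by the time bound of $L$, with the total length of the claims in place of $|f|$. If one claim is $m_f$ and the other is about $f$, the result is $f(x)$.

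Conversely, suppose that both conditions hold. Write $m_f=(Z,w)$ as a single string $c_f$. Let $T(f)$ consist of $T_0(f)$, $Z$, and the instances of $E(c_f)$ with their labels.

If the learner's sample $S$ omits at most $2^n/q(n)$ instances, it runs $K$ and converts the truth table to a circuit. Since $|S|\ge2^{n-1}$, this takes time $\mathrm{poly}(|S|,|f|)$.

Otherwise it applies Lemma 1 to the instances of $S$. Let $M$ be the set of listed strings that encode claims whose samples are contained in $S$. All of these are claims about $f$, and $m_f\in M$. The learner outputs a circuit for
$$h(x)=\bigvee_{m\in M}\ \bigwedge_{m'\in M}R(m,m',x).\tag{1}$$
If $f(x)=1$, the conjunction for $m=m_f$ is true. If $f(x)=0$, every conjunction fails at $m'=m_f$. Thus $h$ is equivalent to $f$. ∎

We can now state the main result.

**THEOREM 3.** *Suppose that $\mathcal C$ is learned by a randomized polynomial-time algorithm whose queries are feasible. Then $\mathcal C$ has a referee. Consequently, $\mathcal C$ is semi-poly T/L-teachable, by a deterministic learner, if and only if it is completable.*

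The hypothesis of [9, Theorem 2] implies both of our conditions. The queries of a deterministic algorithm are feasible. When each query ranges over a constant number of instances, $K$ has time to search all tuples for the least counterexample.

To prove Theorem 3 we need pseudorandom strings that the teacher can supply and the adversary cannot replace.

**LEMMA 4** (Korten [15], Li [16]). *There are nonempty lists $G_t$ of $t$-bit strings, a polynomial $\lambda$, and a polynomial-time algorithm $V$ such that the following hold for every $t$.*

(a) *For every $t$-input circuit of size at most $t$, the fraction of $G_t$ that it accepts is within $1/t$ of the fraction of $\{0,1\}^t$ that it accepts.*

(b) *There are $\alpha_t,\beta_t\in\{0,1\}^{\lambda(t)}$ such that $V(1^t,\alpha_t,\pi)=V(1^t,\pi,\beta_t)=G_t$ for all $\pi\in\{0,1\}^{\lambda(t)}$.*

*Proof.* By [15, Theorem 3], constructing a list with property (a) reduces in polynomial time to finding a string outside the range of a circuit with more outputs than inputs. By [16, Theorem 1.1], the latter problem has a single-valued $\mathsf{FS_2P}$ algorithm. This is a polynomial-time verifier with two witnesses, either of which can be chosen to force one fixed solution regardless of the other. Composing the verifier with the reduction gives $V$. ∎

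The lists $G_t$ cannot simply replace the coins of $A$. Answering an equivalence query may be NP-hard, so a small circuit may be unable to follow a run of $A$. The next proof instead advances all runs by a common short script, which a small circuit can follow.

**LEMMA 5.** *Under the hypothesis of Theorem 3, there is a deterministic algorithm $B$ that exactly identifies every $f\in\mathcal C_n$ in polynomial time. It uses predicate queries and requests for lists $G_t$, with $t$ in unary, and it needs no size bound.*

*Proof.* Let $A$ be the randomized algorithm. Algorithm $B$ works in stages $s=1,2,\ldots$. In stage $s$, put
$$p=p(n,s),\qquad J=10p,\qquad \delta=\frac1{100Jp}.$$

A *script* is a sequence of instructions. Each instruction is an instance or a list of at most $1/\delta$ circuits, each described by $p'(n,s)$ bits. To execute a script on coins $r\in\{0,1\}^p$, run $A$ until it asks a query or halts. Then process the instructions in order.

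- An instance $x$ applies if the run is waiting at an equivalence query $h$ with $h(x)\ne f(x)$. It answers with the counterexample $x$.
- A list $\Delta$ applies if the run is waiting at a non-equivalence query $\varphi$. It answers with $D(\varphi)$ for the first $D\in\Delta$ for which this is a counterexample. If there is no such $D$, it answers "yes."

After an answer, $A$ continues to its next query or halts. An instruction that does not apply is skipped. The *current hypothesis* of a run is its output if it has halted, and the queried circuit if it is waiting at an equivalence query. Algorithm $B$ can execute a script using membership queries.

Consider the following two events concerning $r$.

(i) After a given script, the run is waiting at a non-equivalence query to which a given circuit $D$ supplies a counterexample, while no member of a given list $\Delta$ does.

(ii) After a given script, the run has a current hypothesis that is wrong on a given instance $x$.

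Suppose that $|f|\le s$ and that the script has at most $J(p+1)$ instructions. With $f$ and the given objects wired in, each event is computed by a circuit whose size is bounded by a fixed polynomial in $n$ and $s$. Choose a polynomial $t=t(n,s)$ that exceeds this bound, $p$, and $1/\delta$. Algorithm $B$ requests $G_t$ and uses the first $p$ bits of each member as coins. Lemma 4(a) applies to all these events, including those whose scripts depend on $G_t$.

The stage starts with the empty script and performs $J$ rounds, each consisting of two steps.

1. Repeat the following $p$ times. Start with $\Delta$ empty. Ask whether, for all $D$, event (i) holds on less than a $\delta$ fraction of $G_t$. This is a predicate query whose input is the description of $D$. While a counterexample $D$ is returned, add it to $\Delta$ and ask again. When the answer is "yes," append $\Delta$ to the script.
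2. Ask an equivalence query for the majority of the current hypotheses over $G_t$. If the answer is "yes," output this majority and halt. Otherwise append the counterexample to the script.

Each circuit added in step 1 serves a new $\delta$ fraction of $G_t$, so $|\Delta|\le1/\delta$. Since $A$ asks at most $p$ queries, every run has a current hypothesis after step 1. The stage takes time $\mathrm{poly}(n,s)$, and any output is correct. It remains to show that $B$ halts during the stage if $s\ge|f|$.

Suppose that it does not, and consider the final script. Each query is served by the first applicable instruction after the one that served the preceding query. Hence the script's answer is determined by $f$ and the sequence of queries. Its only possible errors are false answers "yes."

Let $O$ be the strategy that gives the script's answer when that answer exists and is correct, and some correct answer otherwise. Let $D^*$ be the circuit that feasibility provides for $O$. Call a run *spoiled* if the script gives it a false "yes." Until this first happens, the run coincides with the run against $O$.

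Therefore, if the first false "yes" comes from a list $\Delta$, event (i) holds for $\Delta$, $D^*$, and the preceding part of the script. By step 1, this event has frequency less than $\delta$ on $G_t$. Its probability for uniform $r$ is thus at most $\delta+1/t\le2\delta$. There are $Jp$ lists, so a run is spoiled with probability at most $1/50$. Since $A$ fails against $O$ with probability at most $1/3$,
$$\Pr_r[\text{the run halts during the script with a wrong output}]\le\tfrac13+\tfrac1{50}.\tag{2}$$

Now let $x$ be the counterexample appended in any one round. At least half of the current hypotheses over $G_t$ are wrong on $x$, so event (ii) has probability at least $1/2-1/t$. By (2), the instruction $x$ answers a pending equivalence query with probability at least
$$\tfrac12-\tfrac1t-\tfrac13-\tfrac1{50}>\tfrac1{10}.$$
Summing over the rounds, the expected number of queries asked by $A$ exceeds $J/10=p$. This is a contradiction. ∎

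*Proof of Theorem 3.* Run $B$ on $f$, always returning the least counterexample, and let $\tau$ be its running time. Let $Z$ contain all labeled examples in the answers. Let $w$ record $1^\tau$, all the counterexamples, and the pairs $(\alpha_t,\beta_t)$ for $t\le\tau$. Then $m_f=(Z,w)$ has polynomial length.

On input $(m,m',x)$, the referee simulates $B$ for at most $|m|+|m'|$ steps and evaluates its output at $x$. It returns $0$ if there is no output. It answers $B$ as follows.

- For a request for $G_t$, it computes $V(1^t,\alpha,\beta)$, where $\alpha$ is the value of $\alpha_t$ alleged by $m$ and $\beta$ is the value of $\beta_t$ alleged by $m'$. Missing or malformed values are replaced by zeros.
- For a query $\varphi$, it considers the strings $z$ listed in either claim on which $\varphi$ can be evaluated from the two samples. It returns the least one with value $0$, or "yes" if there is none.

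Suppose that one claim is $m_f$ and the other is about $f$. By Lemma 4(b), every request receives the true $G_t$. Every counterexample that the referee finds is genuine, because both samples are correctly labeled. As long as the simulation follows the run defining $m_f$, the least counterexample, if there is one, is listed and can be evaluated from $Z$. By induction the two runs coincide, and the referee returns $f(x)$. The last assertion follows from Theorem 2. ∎

The resulting pairs are free of collusion in the sense of [9], by Theorem 1 of that paper. Indeed, the claim $m_f$ just constructed depends only on the function that $f$ represents.

We return to Lemma 1. For a string $u$ of length at most $\ell$, write $\bar u=u10^{\ell-|u|}$. Suppose that a test accepts at most $N$ such strings. Start from the empty string and try both one-bit extensions of each accepted string. With $O(N+1)$ tests, this lists every $w\in\{0,1\}^\ell$ all of whose prefixes are accepted. We call this procedure *prefix search*.

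We first treat decoding in exponential time, in a weighted form that is also needed in Section 6. Put $b=2n+5$.

**LEMMA 6.** *For every integer $t\ge1$, every $\mu:X_n\to[0,1]$ of total weight at most $1$, and every $w\in\{0,1\}^\ell$, there is a set $E(\mu,t,w)\subseteq X_n$ of size $\mathrm{poly}(n,\ell,t)$ with the following property. A fixed deterministic algorithm receives $\ell$, $t$, and a table $\nu$ on $X_n$ of nonnegative multiples of $2^{-b}$ with total weight in $[1/t,1]$. It outputs a list in time $\mathrm{poly}(2^n,\ell,t)$. This list contains $w$ whenever $\nu\le\mu$ and $\nu$ vanishes on $E(\mu,t,w)$.*

*Proof.* Embed $X_n$ in $\mathrm{GF}(2^b)$ and number the field elements $0,\ldots,2^b-1$. For a pair $a=(a_1,a_2)$ of field elements, let
$$P_\mu(a)=\{x\in X_n:\ a_1x+a_2<\lfloor2^b\mu(x)\rfloor\},$$
and define $P_\nu(a)$ in the same way.

Call $a$ *heavy* if $|P_\mu(a)|>16t$. By Markov's inequality, at most a $1/(16t)$ fraction of the pairs are heavy. Call $a$ a *hit* if $P_\nu(a)\ne\emptyset$. If $\sigma$ is the total weight of $\nu$, pairwise independence and inclusion–exclusion show that the fraction of hits is at least $\sigma-\sigma^2/2\ge1/(2t)$.

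Guruswami, Umans, and Vadhan [10] construct polynomial-time extractors for sources of any length $N$ and min-entropy $k\le N$, with error $\varepsilon$, seed length $O(\log(N/\varepsilon))$, and at least $k/2$ output bits. We thus have a map
$$\mathrm{Ext}:\{0,1\}^{\ell+1+4b}\times[d]\to\{0,1\}^{2b},\qquad d=\mathrm{poly}(n,\ell,t),$$
with the following property. If $v$ is uniform on any set of $2^{4b}$ strings and $j$ is uniform on $[d]$, then $\mathrm{Ext}(v,j)$ is within statistical distance $1/(16t)$ of uniform.

For each prefix $u$ of $w$, apply this property to the strings $\bar u\pi$ with $\pi\in\{0,1\}^{4b}$. For some $\pi_u$, the pair $\mathrm{Ext}(\bar u\pi_u,j)$ is heavy for at most a $1/(8t)$ fraction of the $j$. Let $E(\mu,t,w)$ be the union of $P_\mu(a)$ over the nonheavy pairs $a=\mathrm{Ext}(\bar u\pi_u,j)$, for all prefixes $u$ and all $j$. Its size is at most $16td(\ell+1)$.

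The decoder accepts $u$ if, for some $\pi$, the pair $\mathrm{Ext}(\bar u\pi,j)$ is a hit for at most a $1/(8t)$ fraction of the $j$. This test takes time $\mathrm{poly}(2^n,\ell,t)$. Since $1/(8t)<1/(2t)-1/(16t)$, the extractor property implies that fewer than $2^{4b}$ strings are accepted.

Suppose that $\nu\le\mu$ and that $\nu$ vanishes on $E(\mu,t,w)$. For each nonheavy pair $a$ used in the construction, $P_\nu(a)\subseteq P_\mu(a)\subseteq E(\mu,t,w)$. Members of $P_\nu(a)$ have positive weight under $\nu$, so $P_\nu(a)$ is empty. Hence every prefix of $w$ is accepted, and prefix search finds $w$. ∎

*Proof of Lemma 1.* We use the following case of the expander construction in [10]. For $2\le\kappa\le2^N$ there is a polynomial-time map $\Gamma:\{0,1\}^N\times[d]\to[d^2\kappa^2]$, with $d=\mathrm{poly}(N)$, under which every set of $j\le\kappa$ strings has at least $jd/2$ images.

Let $\ell=|w|$, $N=\ell+1+n$, and $\kappa=2^{\lfloor n/4\rfloor}$. If $n<4$ or $2^n<(d\ell)^4$, take $E(w)=X_n$. This set has polynomial size and is never contained in $U$. Otherwise the range of $\Gamma$ embeds in $X_n$, and we let $E(w)$ consist of

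- the first $\ell$ instances,
- the sets $\Gamma(\bar u0^n,[d])$ for all prefixes $u$ of $w$, and
- the set $E(\mu,q(n),w)$, where $\mu$ is the constant $2^{-n}$.

The decoder tries every $\ell\le|U|$ that falls in this second case.

If $|U|<\kappa/2$, it accepts $u$ when $\Gamma(\bar u0^n,[d])\subseteq U$. Any $\kappa$ accepted strings would have more than $|U|$ images, so fewer than $\kappa$ are accepted. Expansion then bounds their number by $2|U|$, and prefix search gives the list.

If $|U|\ge\kappa/2$, then $2^n=O(|U|^4)$. The decoder applies Lemma 6 with $t=q(n)$, taking $\nu=0$ on $U$ and $\nu=2^{-n}$ elsewhere. ∎

## 5. TEACHING PARTICULAR CLASSES

### 5.1. *Disjunctions and DNF Formulas*

For many classes completability is automatic. For these, the word "deterministic" can be removed from the theorem of Goldman and Mathias whenever the queries are feasible.

**COROLLARY 7.** *Suppose that a list of truth tables on $X_n$ can be generated in time $2^{O(n)}$, and that each $f\in\mathcal C_n$ is a disjunction of polynomially many of them. If $\mathcal C$ is learnable in randomized polynomial time with feasible queries, and in particular with membership and equivalence queries, then $\mathcal C$ is semi-poly T/L-teachable.*

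*Proof.* Littlestone's deterministic algorithm Winnow [17] learns a disjunction of $k$ out of $N$ variables with $O(1+k\log N)$ mistakes. It need not know $k$, and it uses time $\mathrm{poly}(N)$ per example. Run it over $X_n$ in lexicographic order, with the listed functions as variables, and let $T_0(f)$ contain the examples on which it errs. There are polynomially many.

The algorithm $K$ repeats this run. It takes each label from $S$ when possible and from Winnow's prediction otherwise. By induction all these labels are correct. Thus $\mathcal C$ is completable, and Theorem 3 applies. ∎

The structural hypothesis holds for every class of DNF formulas, by listing the $3^n$ terms. It also holds for every class with $O(n)$-bit representations, by running the clocked evaluator on all strings up to that length. For these classes, a negative result about teaching now rules out randomized learning with membership and equivalence queries.

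**COROLLARY 8.** *For every fixed $\gamma>0$, DNF formulas with at most $(\log n)^{2-\gamma}$ terms are semi-poly T/L-teachable.*

*Proof.* The randomized algorithm of [1, Theorem 1] exactly learns $k$-term DNF with membership and equivalence queries in time $\mathrm{poly}(n,2^{\tilde O(\sqrt k)})$. This is polynomial for $k\le(\log n)^{2-\gamma}$, so Corollary 7 applies. ∎

By comparison, [9, Theorem 2] applied to a $\mathrm{poly}(n,2^k)$ algorithm reaches only $k=O(\log n)$.

### 5.2. *Arithmetic Circuits*

Theorem 2 also applies where no query algorithm is available. Let $\mathbb F=\mathrm{GF}(2^e)$, which can be constructed deterministically in time $\mathrm{poly}(e)$ [19], and let $n=e^2+e$. Consider division-free arithmetic circuits $P$ over $\mathbb F$ with $e$ variables, formal degree at most $2^{e-1}$, and any size. Such a circuit represents the Boolean function
$$f_P(x,y)=\langle y,P(x)\rangle\bmod2,\qquad x\in\mathbb F^e,\quad y\in\{0,1\}^e,$$
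where $P(x)$ is read as a vector of $e$ bits. We know of no polynomial-time algorithm that learns this class from example-based queries.

**THEOREM 9.** *This class is semi-poly T/L-teachable.*

*Proof.* By the Schwartz–Zippel lemma, two distinct polynomials of degree at most $|\mathbb F|/2$ differ on at least half of $\mathbb F^e$. Their Boolean functions therefore differ on at least a quarter of $X_n$.

The Boolean functions of all such polynomials form a vector space over $\mathrm{GF}(2)$. It is spanned by at most $e2^{e^2}$ functions, one for each monomial and each basis element of $\mathbb F$. A sample that omits at most a fifth of $X_n$ determines a unique member of this space, and Gaussian elimination finds it in time $2^{O(n)}$. Thus the class is completable.

A random sample of $3(|f|+1)$ examples is consistent with a given inequivalent representation with probability less than $2^{-|f|-1}$. Hence some sample $Z$ of at most this size excludes every inequivalent representation of length at most $|f|$. Let $m_f=(Z,f)$. The referee discards any claim whose string is not a representation in the class consistent with both samples, and evaluates a shortest remaining representation. The target remains, and any remaining representation that is no longer is equivalent to it. Theorem 2 completes the proof. ∎

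## 6. AN ALTERNATE MODEL

The learner of [9] may toss coins but may never err. If we allow an exponentially small probability of error, completability is not needed for membership and equivalence queries.

**THEOREM 10.** *Let $\mathcal C$ be learnable in randomized polynomial time with membership and equivalence queries. There are samples $T(f)$ of polynomial size and a randomized polynomial-time learner that, on every sample $S\supseteq T(f)$ of $f$, outputs a circuit equivalent to $f$ with probability at least $1-2^{-|S|}$. The teacher and learner share no randomness.*

*Proof.* By Theorem 3 the class has a referee. Write $m_f=(Z,w)$ as a string $c_f$ of length $\ell$. The teacher includes $Z$ and the labeled set $E(c_f)$ of Lemma 1, with $q=2$. If $S$ omits more than half of $X_n$, the learner proceeds as in Theorem 2. Otherwise it may use time $2^{O(n)}$. By (1), it suffices to find either the truth table of $f$ or a list containing $c_f$.

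Let $A^*$ run the learning algorithm with $s=1,2,\ldots$ and fresh coins, submitting each output as an equivalence query. It halts only when an equivalence query is answered "yes." An *ideal run* of $A^*$ is one that always receives least counterexamples. For some polynomial $Q=Q(n,|f|)$, an ideal run halts within $Q$ steps with probability at least $1-3^{-5}>0.99$.

If $2^n<\max(Q,\ell)$, the teacher includes all of $X_n$. Otherwise it adds the following instances, with their labels.

- Every $x$ that answers an equivalence query in the first $Q$ steps of an ideal run with probability at least $0.1$. There are at most $10Q$ of these.
- The set $E(\mu,10Q,c_f)$, where $Q\mu(y)$ is the probability that an ideal run asks a membership query at $y$ in its first $Q$ steps. The total weight of $\mu$ is at most $1$.

The learner fills in the truth table in lexicographic order, copying the labels in $S$. Suppose that the table is correct below $x$ and that $x\notin S$. A *trial* simulates $A^*$ for at most $2^n$ steps. It answers membership queries from $S$, and it stops and is *blocked at $y$* if it needs the label of some $y\notin S$. It answers an equivalence query $h$ with the least counterexample below $x$. If there is none, it stops and *votes* $h(x)$. Until it stops, a trial is an ideal run.

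The learner performs $O(2^{3n})$ independent trials. Put $\varepsilon=2^{-n}/100$, and consider the events "blocked," "votes $f(x)$," and, for each $y$, "blocked at $y$ within $Q$ steps." By Hoeffding's inequality, all their observed frequencies are within $\varepsilon$ of their probabilities, except with probability $2^{-2^n-n}$. Assume that they are.

*Case 1: at most a fifth of the trials are blocked.* The learner labels $x$ by the majority vote. If an ideal run halts within $Q$ steps, its trial is blocked or votes. If that vote is wrong, the ideal run receives $x$ as a counterexample within $Q$ steps. This has probability less than $0.1$, since $x\notin S$. A trial therefore votes correctly with probability at least $1-0.21-0.01-0.1=0.68$, and the majority is correct.

*Case 2: more than a fifth of the trials are blocked.* A trial is then blocked within $Q$ steps with probability at least $0.2-0.01-0.01=0.18$. For each $Q'\le2^n$, let $\phi_{Q'}(y)$ be the observed frequency of being blocked at $y$ within $Q'$ steps. Let $\nu_{Q'}(y)$ be
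$$\max\{0,\ \phi_{Q'}(y)-\varepsilon\}/Q',$$
rounded down to a multiple of $2^{-b}$. Then $\nu_Q\le\mu$, and $\nu_Q$ vanishes on $S$. Since $Q\le2^n$, its total weight is at least
$$\frac{0.18-2^n\cdot2\varepsilon}{Q}-2^{n-b}\ \ge\ \frac{0.16}{Q}-\frac1{32Q}\ >\ \frac1{10Q}.$$
The learner applies Lemma 6 with $t=10Q'$ to every $\nu_{Q'}$ of admissible total weight, for every message length up to $2^n$. The union of the lists contains $c_f$, and the learner finishes with (1).

The running time is always $2^{O(n)}$. A union bound over $x$ bounds the probability of failure by $2^{-2^n}\le2^{-|S|}$. ∎

## 7. CONCLUDING REMARKS

Two restrictions remain. First, we have not handled randomized algorithms whose non-equivalence queries are infeasible. Bshouty *et al.* [5] learn all circuits in randomized expected polynomial time with equivalence queries and an NP oracle. Removing feasibility from Theorem 3 would therefore give every class a referee, and would make general DNF teachable to a uniform deterministic learner. The lists of Lemma 4 are only guaranteed to fool ordinary circuits, which does not appear to be enough for this.

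Second, our learners output circuits, whereas the simulation in [9] preserves the hypothesis class of the query algorithm. It would be interesting to know when a randomized algorithm with hypotheses in $\mathcal C$ yields a deterministic learner whose output also lies in $\mathcal C$.
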